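# Sharp Safety Margins for Log-Barrier Exploration in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-barrier methods keep every executed policy feasible in safe reinforcement learning from human feedback. Their cost is governed by the smallest constraint margin met during training. With $m$ constraints, barrier parameter $\eta$ and constraint condition number $\kappa$, existing analyses guarantee a margin of $\eta\,(Cm\kappa)^{-m}$. We ask how small the margin can really become. The worst case is $\eta\,\kappa^{-H_m}$, up to factors depending only on $m$, where $H_m=1+\frac12+\dots+\frac1m$. We prove this floor for the unmodified algorithm and construct a two-parameter instance that attains it. The two bounds agree within a fixed power of $m$. We also show that the exponent drops from $H_m$ to $1$ once $\eta$ is small relative to the curvature. In that regime a constant step size gives a margin of order $\eta/\kappa$ for any number of constraints, and the sample complexity of safe exploration becomes polynomial in $m$.

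## 1 Introduction

Safe reinforcement learning from human feedback (Safe-RLHF) maximizes helpfulness under harmlessness constraints (Dai et al., 2023; Liu et al., 2026). Harm has many categories, each with its own threshold, so the number $m$ of constraints can be large.

Chen et al. (2026) recently required every policy executed in training to be feasible, a setting they call SafeX-RLHF. Their algorithm, ZO-LBPG, ascends a log-barrier objective using estimates built from binary judgments. It extends the methods of Usmanova et al. (2024) and Ni and Kamgarpour (2025). All three analyses rest on a *margin floor*, a lower bound on the slack of every constraint along the whole run. The floor sets the step size, the perturbation radius and the number of judgments.

**The known floors, however, are exponentially small in $m$.** That of Chen et al. is $c\eta$ with

$$c=\tfrac32\,(18m\kappa)^{-m},\tag{1}$$

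and their trajectory bound contains the factor $c^{-6}$. At a stationary point of the barrier, with $\eta$ small, all margins are at least of order $\eta/\kappa$. We ask whether the iterates can come much closer to the boundary on the way there, and by how much.

Two features make the question delicate. First, the barrier controls a product of margins, so the repulsion from some constraints can push the policy into others. Second, one adaptive step can halve every margin. An induction over constraints that pays this factor at each level is again exponential.

We handle both with a maximum principle over all subsets of constraints. Our contributions are the following.

- **A harmonic floor.** ZO-LBPG keeps every margin above $\eta(40\kappa)^{-H_m}$, whatever the curvature (Theorem 4.1). The exponent $m$ in (1) becomes $H_m\le1+\log m$.
- **A matching instance.** On a problem with two parameters, the algorithm reaches a slightly refined version of this floor up to a factor $m^{O(1)}$ (Theorem 4.2). The exponent $H_m$ is therefore exact.
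- **The role of curvature.** For small $\eta$, the exponent of $\kappa$ is $1$ (Theorem 4.3). A constant step size also removes the dependence on $m$ (Theorem 4.4).
- **Polynomial sample complexity.** The leading terms become $\widetilde O(m^3\varepsilon^{-6})$ trajectories and $\widetilde O(m^5\varepsilon^{-8})$ human queries (Corollary 4.1). The powers of $\varepsilon$ are those of Chen et al.

## 2 Margins in SafeX-RLHF

**Problem.** Consider a discounted constrained Markov decision process (CMDP) with discount factor $\gamma$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$. Let $f(\theta)$ be the helpfulness value. Let the *margin* $\alpha_i(\theta)$ be the $i$th harmlessness value minus its threshold. The goal is to maximize $f$ subject to $\alpha_i\ge0$ for $i\in[m]$.

**Regularity.** The functions $f,\alpha_1,\dots,\alpha_m$ are $C^2$, with gradients bounded by $L$ and Hessians bounded by $M$. This holds whenever $\log\pi_\theta$ has bounded first and second derivatives (Chen et al., Lemma 2.1). Our floors use no other property of the CMDP, so they also apply to general safe black-box optimization.

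**Barrier.** For strictly feasible $\theta$, put

$$B=f+\eta\sum_{i=1}^m\log\alpha_i,\qquad \lambda_i=\frac{\eta}{\alpha_i},\qquad \Lambda=\sum_{i=1}^m\lambda_i .$$

Then $\nabla B=\nabla f+\sum_i\lambda_i\nabla\alpha_i$. We write $\alpha_i(t),\lambda_i(t),\Lambda_t,B_t$ and $g_t=\nabla B(\theta_t)$ for the values at the iterate $\theta_t$.

**Human feedback.** At each iteration the learner forms estimates satisfying

$$\|\widehat\nabla_0-\nabla f\|\le w_g,\qquad \|\widehat\nabla_i-\nabla\alpha_i\|\le w_g,\qquad |\hat\alpha_i-\alpha_i|\le w_c .\tag{2}$$

Under their assumptions on the links, the sampler and the policy class, Chen et al. (Lemma 4.1) obtain (2) with conditional probability $1-\delta$. They use $N_c$ trajectories of $\pi_{\theta_t}$, each judged $K_c$ times per constraint. They also use $N$ trajectories of policies at distance $\mu$, each compared $K$ times per signal. For $N_c\ge N\ge\widetilde\Omega(1/\mu)$ and a logarithmic horizon, their widths are

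$$w_c=\widetilde O\Big(\frac1{K_c}+\frac1{\sqrt{N_c}}\Big),\qquad w_g=\widetilde O\Big(d\mu+\frac d{\mu K}+\frac d{\sqrt{\mu N}}+\frac d{\mu\sqrt{KN}}\Big).\tag{3}$$

Here $\widetilde O$ hides logarithms and problem constants other than $m$ and $d$.

Our theorems are deterministic statements about runs on which (2) holds, and the errors may be adversarial. With human feedback they hold for $T$ iterations with probability at least $1-T\delta$. If the iterates have margins at least $a$ and $\mu\le a/(2L)$, the perturbed policies have margins at least $a/2$. A floor for the iterates thus covers every executed policy.

## 3 The Barrier Update

### 3.1 Boundary-aware steps

ZO-LBPG sets $\theta_{t+1}=\theta_t+\psi_t\hat g_t$, where

$$\underline\alpha_i=\hat\alpha_i-w_c,\qquad \hat g_t=\widehat\nabla_0+\eta\sum_i\frac{\widehat\nabla_i}{\underline\alpha_i},\qquad \overline\beta_i=\frac{|\langle\widehat\nabla_i,\hat g_t\rangle|}{\|\hat g_t\|}+w_g .$$

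It stops when $\|\hat g_t\|\le\eta/2$. Its *adaptive step* is

$$\psi_t^{\max}=\min\Big\{\frac1{\widehat M_t},\ \min_i\frac{\underline\alpha_i}{(\sqrt{M\underline\alpha_i}+2\overline\beta_i)\|\hat g_t\|}\Big\},\qquad \widehat M_t=M+\sum_i\Big(\frac{10M\eta}{\underline\alpha_i}+\frac{8\eta\overline\beta_i^2}{\underline\alpha_i^2}\Big).\tag{4}$$

We call any $\psi_t\in(0,\psi_t^{\max}]$ *admissible*.

### 3.2 Effect of one update

The next lemma restates Theorem 4.1 and Lemmas D.1 and D.2 of Chen et al. for admissible steps. Write $\Delta_t=\hat g_t-g_t$ and $\alpha_{\min}(t)=\min_i\alpha_i(t)$.

**Lemma 3.1 (One update).** *Suppose that $\theta_t$ is strictly feasible, $w_c\le\alpha_{\min}(t)/8$, and $\psi_t$ is admissible. Then:*

1. $\|\Delta_t\|\le w_g(1+\frac43\Lambda_t)+\frac83Lw_c\Lambda_t/\alpha_{\min}(t)$.
2. *On the segment $[\theta_t,\theta_{t+1}]$, each $\alpha_i$ lies in $[\frac12\alpha_i(t),\frac32\alpha_i(t)]$.*
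3. *For $U=B$, and for $U=\eta\sum_{i\in I}\log\alpha_i$ with any $I\subseteq[m]$,*
$$U(\theta_{t+1})-U(\theta_t)\ge\tfrac{\psi_t}2\big(\|\nabla U(\theta_t)\|^2-\|\hat g_t-\nabla U(\theta_t)\|^2\big).$$
4. $\psi_tM(1+\Lambda_t)\le1$.

## 4 Theoretical Guarantees

Section 4.1 gives the assumptions. Sections 4.2 and 4.3 determine the worst-case floor, Section 4.4 treats small $\eta$, and Section 4.5 derives the sample complexity. Proofs are in the appendices. The symbol $C$ denotes absolute constants.

### 4.1 Assumptions

We keep the two conditions under which (1) was proved, and assume them throughout.

**Assumption 4.1 (Feasible start).** $\alpha_i(\theta_0)\ge\nu>0$ for all $i$.

**Assumption 4.2 (Extended Mangasarian–Fromovitz condition).** There is $\ell\in(0,L]$ such that every $\theta$ has a unit vector $s$ with $\langle s,\nabla\alpha_i(\theta)\rangle\ge\ell$ whenever $0<\alpha_i(\theta)\le\nu$.

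The condition number is $\kappa=L/\ell$. We say that the widths *resolve the level $a$* if

$$w_g\le\ell/16\qquad\text{and}\qquad w_c\le a/(32\kappa).$$

In that case Lemma 3.1 gives

$$\|\Delta_t\|\le\tfrac{\ell}{6}(1+\Lambda_t)\qquad\text{whenever }\alpha_{\min}(t)\ge a.\tag{5}$$

### 4.2 The harmonic floor

Define

$$J=1+\log\kappa,\qquad \kappa_k=\frac{\kappa}{\min\{k,J\}},\qquad \Phi_m=\prod_{k=1}^m\kappa_k^{-1/k}.$$

Then $\kappa^{-H_m}\le\Phi_m\le(\min\{m,J\}/\kappa)^{H_m}$. In particular, $\Phi_m=\kappa^{-(1-o(1))H_m}$ as $\kappa\to\infty$, uniformly in $m$.

**Theorem 4.1 (Harmonic floor).** *Let*

$$a_{\rm har}=40^{-H_m}\,\Phi_m\min\{m\eta,\nu\}.$$

*If the widths resolve $a_{\rm har}$ and the steps are admissible, then $\alpha_i(t)\ge a_{\rm har}$ for all $i$ and $t$.*

Like (1), this floor does not involve $M$. For $\eta\le\nu$, the range considered by Chen et al., it is at least $\eta(40\kappa)^{-H_m}$. For $\kappa=m=10$ and $m\eta\le\nu$, the guarantee improves from about $4\cdot10^{-33}\eta$ to about $2\cdot10^{-6}\eta$.

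The harmonic number arises as follows, ignoring factors of $m$. The objective can push all $m$ margins down to $\eta/\kappa$. When $k$ margins are equal, one can grow and squeeze the other $k-1$ while their product stays nearly fixed. This ends when the growing margin is $\kappa$ times larger than the others, because its repulsion is then too weak. By that time the others have shrunk by a factor $\kappa^{1/k}$. Repeating the squeeze for $k=m,\dots,2$ gives the exponent $1+\frac1m+\dots+\frac12$.

### 4.3 A matching instance

**Theorem 4.2 (Tightness).** *Let $\kappa\ge C$, $m\eta\le\nu$ and $\eta\le\ell$. Take any level $a$ and curvature bound $M$ with*

$$5000^{H_m}\,\Phi_m\,m\eta\le a\le\nu,\qquad M\ge CL^2/a .$$

*There is a problem on $\mathbb R^2$ with constants $L,M,\ell,\nu$ on which every run whose widths resolve $a$ reaches an iterate with $\alpha_{\min}(t)\le3a$. This holds for the adaptive step, and for any admissible steps with infinite sum. If $\nu\le1/(C(\kappa+m))$, the problem can be taken to be a one-state CMDP with a smooth policy class.*

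At the smallest allowed $a$, Theorems 4.1 and 4.2 differ by a factor $3\cdot200000^{H_m}=m^{O(1)}$, which does not depend on $\kappa$. The conclusion includes exact estimates and arbitrarily small constant steps, so the dip comes from the barrier itself. No floor of the form $\eta/\mathrm{poly}(m,\kappa)$ can hold independently of the curvature.

In the CMDP, the Lipschitz constant that Chen et al. compute from the policy's score is $O(mL)$. Measuring $\kappa$ with that constant leaves the exponent $H_m$ unchanged.

### 4.4 Small barrier parameters

The instance above has large curvature, and this is necessary. Put

$$\Gamma=\max\Big\{L,\ \frac{Lm\eta}{\nu},\ \frac{Mm\eta}{\ell}\Big\},\qquad a_{\rm cur}=\frac{\eta\ell}{\Gamma}=\min\Big\{\frac\eta\kappa,\ \frac{\nu}{m\kappa},\ \frac{\ell^2}{mM}\Big\}.$$

**Theorem 4.3 (Floor under bounded curvature).** *Let $a=e^{-C\log^2(2m)}a_{\rm cur}$. If the widths resolve $a$ and the steps are admissible, then $\alpha_i(t)\ge a$ for all $i$ and $t$.*

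The scale $\eta/\kappa$ cannot be improved. Take $f=L\theta$ and $\alpha_1=\nu-\ell\theta$ on $\mathbb R$, with the other margins equal to $2\nu$. The maximizer of $B$ then has $\alpha_1=\eta/\kappa$.

For $m\eta\le\nu$, $\eta\le\ell$ and large $\kappa$, the smallest margin of ZO-LBPG therefore behaves as follows, up to factors depending only on $m$.

| Curvature | Guaranteed margin | Margin on some instance |
|---|---|---|
| $M\eta\lesssim\ell L$ | $\eta/\kappa$ | $\eta/\kappa$ |
| intermediate | $\max\{\ell^2/M,\ \eta\kappa^{-H_m}\}$ | $\min\{L^2/M,\ \eta/\kappa\}$ |
| $M\eta\gtrsim L^2\kappa^{H_m}$ | $\eta\kappa^{-H_m}$ | $\eta\kappa^{-H_m}$ |

The adaptive step accounts for curvature only along the update, so it can increase $\|g_t\|$ sharply. This is the source of the factor $e^{-C\log^2(2m)}$ in our proof. A constant step avoids it.

**Theorem 4.4 (Constant step).** *Let $\bar\Lambda=128\Gamma/\ell$ and $\bar\psi=\eta/(60L^2\bar\Lambda^2)$. Suppose that*

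$$w:=2\bar\Lambda w_g+3L\bar\Lambda^2w_c/\eta\le\ell/\sqrt m .$$

*Then the step $\psi_t=\bar\psi$ is always admissible, $\|\Delta_t\|\le w$, and $\Lambda_t\le\bar\Lambda$ for all $t$. In particular, $\alpha_i(t)\ge a_{\rm cur}/128$.*

### 4.5 Convergence and sample complexity

Let $f^*$ be the optimal constrained value. We assume that the iterates satisfy

$$f^*-f(\theta_t)\le m\eta+\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}(1+\Lambda_t)+\chi\|g_t\|\tag{6}$$

for some constant $\chi>0$. Chen et al. (Lemma 4.2) derive this from Fisher non-degeneracy and a transfer error $\varepsilon_{\rm bias}$. We need it only along the run. The distinction matters, because imposing such conditions on all of $\mathbb R^d$ makes every policy nearly optimal (arXiv:2612.38297).

**Corollary 4.1 (Sample complexity).** *Let $\varepsilon\le\min\{1,\nu,\ell L/M,\ell/\sqrt m\}$ and $\eta=\varepsilon/m$. Run ZO-LBPG with the step $\bar\psi$, the stopping rule $\|\hat g_t\|\le\varepsilon$, and the parameters of Appendix G. With probability at least $1-\delta_0$, every executed policy has margins at least $\eta/(256\kappa)$, and*

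$$f^*-f(\theta_{\rm out})\le\varepsilon\Big(2+2\chi+\log\frac{128\kappa m}{(1-\gamma)\varepsilon}\Big)+(1+128\kappa)\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}.$$

*The run uses $\widetilde O\big(m^3\varepsilon^{-6}+md^2(m+d)\varepsilon^{-5}\big)$ trajectories and $\widetilde O\big(m^5\varepsilon^{-8}+m^2d^3(m+d)^2\varepsilon^{-7}\big)$ human queries.*

The approximation error improves as well. Its coefficient was $1+m/c$, and it is now independent of $m$.

## 5 Conclusion

Log-barrier exploration can pass much closer to the boundary than its stationary points do, but not exponentially closer in the number of constraints. The worst-case exponent of the condition number is $H_m$, and it falls to $1$ for small barrier parameters. Two gaps remain. At intermediate curvature our bounds differ by up to $\kappa^2$ for fixed $m$. We also do not know whether the adaptive step needs the quasi-polynomial factor in Theorem 4.3.

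# Appendices

## A Related Work

**Safe-RLHF.** Zhang and Ying (2024) estimate policy gradients directly from preferences. Liu et al. (2026) add constraints and satisfy them on average. The feedback model, estimators and algorithm studied here are those of Chen et al. (2026).

**Safe exploration with barriers.** Usmanova et al. (2024), Ni and Kamgarpour (2025) and Chen et al. (2026) all prove floors that are exponential in $m$. The idea of showing that a product of margins cannot decrease comes from this line of work, and Step 3 of Appendix C follows Lemma D.3 of Chen et al. We know of no earlier subexponential floor under these assumptions, and of no matching instance.

**Interior-point theory.** The identification of $\eta/\alpha_i$ with a multiplier is classical (Fiacco and McCormick, 1968). So is the link between the Mangasarian–Fromovitz condition and bounded multipliers at stationary points (Gauvin, 1977). Hinder and Ye (2018) bound the iterations of log-barrier methods with exact derivatives and nonconvex constraints. Our question concerns the nonstationary iterates of a first-order method with inexact information.

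**Borrowed ideas.** Bounding the average of the $k$ largest entries by a harmonic sum is the cup-game argument of Dietz and Sleator (1987). Our instance resembles the convoy solution of the jeep problem (Phipps, 1947). Appendix C uses the majorization inequality of Weyl (1949). Appendix F adapts the monotonicity of the gradient norm along convex gradient flows (Brézis, 1973).

## B Basic Estimates

**Proof of Lemma 3.1.** By (2), $\frac34\alpha_i\le\alpha_i-2w_c\le\underline\alpha_i\le\alpha_i$. Hence $1/\underline\alpha_i\le4/(3\alpha_i)$ and $0\le1/\underline\alpha_i-1/\alpha_i\le8w_c/(3\alpha_i^2)$, which gives part 1. Part 4 follows from $\widehat M_t\ge M(1+10\Lambda_t)$.

The directional derivative of $\alpha_i$ at $\theta_t$ along the update is at most $\overline\beta_i$ in absolute value. At distance $u$ along the segment, (4) gives $Mu\le\sqrt{M\underline\alpha_i}$. So $\alpha_i$ changes by at most $u(\overline\beta_i+\frac12\sqrt{M\underline\alpha_i})\le\underline\alpha_i/2$, which is part 2.

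On the segment, the second directional derivative of $\log\alpha_i$ is therefore at most

$$\frac{2M}{\underline\alpha_i}+\frac{4(\overline\beta_i+\sqrt{M\underline\alpha_i})^2}{\underline\alpha_i^2}\le\frac{10M}{\underline\alpha_i}+\frac{8\overline\beta_i^2}{\underline\alpha_i^2}$$

in absolute value. That of $U$ is at most $\widehat M_t\le1/\psi_t$. By Taylor's theorem, $U$ increases by at least $\psi_t\langle\nabla U,\hat g_t\rangle-\frac{\psi_t}2\|\hat g_t\|^2$, which is part 3. ∎

**Lemma B.1 (Repulsion).** *Let $\theta$ be strictly feasible and $I\subseteq[m]$. Put $\Lambda_I=\sum_{i\in I}\lambda_i$ and $v_I=\sum_{i\in I}\lambda_i\nabla\alpha_i$. Then*

$$\|v_I\|\ge\ell\Lambda_I-2Lm\eta/\nu\qquad\text{and}\qquad \ell\Lambda\le\|\nabla B\|+3\Gamma .\tag{7}$$

*Proof.* Take the inner product of $v_I$ with the vector $s$ of Assumption 4.2. A constraint with $\alpha_i\le\nu$ contributes at least $\ell\lambda_i$. Any other contributes at least $(\ell-2L)\lambda_i$ and has $\lambda_i<\eta/\nu$. This proves the first bound. For the second, take $I=[m]$ and use $\|\nabla f\|\le L$. ∎

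## C The Harmonic Floor (Proof of Theorem 4.1)

Put $q_k=40\kappa_k$ and define

$$G_k=\max\Big\{\frac1m,\frac\eta\nu\Big\}\;q_1\prod_{j=k+1}^mq_j^{1/j},\qquad k\in[m].$$

We prove by induction on $t$ that

$$\prod_{i\in I}\lambda_i(t)\le G_{|I|}^{|I|}\qquad\text{for every nonempty }I\subseteq[m].\tag{8}$$

Since $G_1=\eta/a_{\rm har}$, singletons give the theorem.

*Step 1 (properties of $G_k$).* Since $\log J\le J/2$, we have

$$\log q_k\ge\log40+J-1-\log J\ge2+J/2 .$$

Thus $G_k/G_{k+1}\ge1+\frac2{k+1}\ge\frac{k+1}k$, and

$$kG_k\ge mG_m=40\kappa\max\{1,m\eta/\nu\}.\tag{9}$$

For $j>k$ we also have

$$\frac{G_{j-1}}{G_k}\le\Big(\frac{k+1}j\Big)^{2+J/2},\qquad \frac1{q_j}\le\frac j{k+1}\cdot\frac{\min\{k+1,J\}}{40\kappa}.$$

Comparison with an integral gives $\sum_{j>k}(\frac{k+1}j)^{1+J/2}\le1+\frac{2(k+1)}J$. Therefore

$$\sum_{j=k+1}^m\frac{G_{j-1}}{q_j}\le\frac{3(k+1)G_k}{40\kappa}\le\frac{6kG_k}{40\kappa}.\tag{10}$$

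Finally, the definition gives $G_j^j/G_{j-1}^{j-1}=G_{j-1}/q_j$.

*Step 2 (the worst set after the update).* At $t=0$, (8) holds because $\lambda_i(0)\le\eta/\nu\le G_k$ for all $k$. Suppose it holds at $t$, so that Lemma 3.1 and (5) apply, and suppose it fails at $t+1$.

Choose a nonempty $I$ maximizing $\prod_{i\in I}\lambda_i(t+1)/G_{|I|}^{|I|}$. Put $k=|I|$ and $S=kG_k$. The maximum exceeds $1$, so the AM–GM inequality gives $\Lambda_I(t+1)\ge S$.

List the numbers $\lambda_i(t+1)$ with $i\notin I$ as $x_{k+1}\ge\dots\ge x_m$, and put $y_j=G_{j-1}/q_j$. Adding indices to $I$ cannot increase the ratio, so

$$\prod_{j=k+1}^px_j\le\frac{G_p^p}{G_k^k}=\prod_{j=k+1}^py_j\qquad(k<p\le m).$$

It follows that $\sum_j(y_j-x_j)\ge\sum_jx_j\log(y_j/x_j)\ge0$. The last inequality is summation by parts, since $x_j$ decreases and the partial sums of $\log(y_j/x_j)$ are nonnegative. By (10),

$$\Lambda_{I^c}(t+1)\le\frac{6S}{40\kappa}.$$

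*Step 3 (the same set before the update).* From now on all quantities are taken at time $t$. Part 2 of Lemma 3.1 gives $\frac12\lambda_i(t+1)\le\lambda_i(t)\le\frac32\lambda_i(t+1)$. Together with Step 2 and (9), this yields

$$\Lambda_I\ge S/2,\qquad \Lambda_{I^c}\le0.45\,\Lambda_I/\kappa,\qquad \max\{1,m\eta/\nu\}\le0.05\,\Lambda_I/\kappa .$$

By (7), $\|v_I\|\ge0.9\,\ell\Lambda_I$. By (5),

$$\|\hat g_t-v_I\|\le L(1+\Lambda_{I^c})+\tfrac\ell6(\Lambda_I+1+\Lambda_{I^c})\le0.75\,\ell\Lambda_I .$$

Part 3 of Lemma 3.1 now shows that $\prod_{i\in I}\alpha_i$ does not decrease in this update. Hence

$$\prod_{i\in I}\lambda_i(t+1)\le\prod_{i\in I}\lambda_i(t)\le G_k^k,$$

which contradicts the choice of $I$. ∎

## D The Matching Instance (Proof of Theorem 4.2)

We prescribe the margins along a line in the plane. We then show that the iterates cannot cross to the side of the line where the margins are larger.

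### D.1 The margin profile

**Lemma D.1.** *Under the hypotheses of Theorem 4.2, there are smooth functions $F,h_1,\dots,h_m$ on $\mathbb R$, with $F(0)=0$, and a point $0<x^*\le(2\kappa+5m)\nu/L$ such that:*

- *(a) $|F'|,|h_i'|\le L/2$ and $|F''|,|h_i''|=O(L^2/a)$;*
- *(b) $h_i\ge a$ everywhere, $\nu\le h_i(0)\le3\nu$, and $\min_ih_i(x^*)\le1.3a$;*
- *(c) $F'+\eta\sum_i(h_i'-4\ell)/h_i\ge0$ everywhere.*

*Proof.* We first build continuous, piecewise smooth functions with slopes at most $L/4$ in absolute value.

*Step 1 (the objective pushes).* Set $F'=L/4$ and $h_i(x)=2\nu-\ell x$ for all $i$, from $x=-\infty$ until the common value is $20m\eta/\kappa$. The left side of (c) is $L/4-5\ell m\eta/h_i\ge0$. From then on set $F'=0$.

*Step 2 (one squeeze).* Suppose that $k\ge2$ constraints are *live* and share a value $b$. Initially $k=m$. Every retired constraint has slope $4\ell$, and so contributes zero to (c). Put

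$$n=\max\{1,\lfloor k/J\rfloor\},\qquad \beta=\frac n{k-n},\qquad \varrho=\frac{16}\kappa .$$

For large $\kappa$,

$$\varrho<\frac1{2\min\{k,J\}}\le\frac nk\le\beta\le\frac{2n}k\le1 .$$

Let $n$ of the live constraints have a common value $p$ that grows from $b$ with slope $L/4$. Let the other $k-n$ have a common value $r$ that starts at $b$ and solves

$$r'=4\ell-\beta\,(L/4-4\ell)\,r/p .$$

Then (c) holds with equality. With $\beta'=\beta(1-\varrho)$, the solution is

$$r=\frac{\varrho}{1+\beta'}\,p+\Big(1-\frac{\varrho}{1+\beta'}\Big)\,b\,(b/p)^{\beta'} .$$

So $0<r\le p$, and consequently $|r'|\le L/4$.

End the squeeze at $p=bP$, where $P=(\beta/\varrho)^{1/(1+\beta)}\in(1,1/\varrho]$, and retire the $n$ growing constraints. We have $\varrho P=\beta P^{-\beta}$ and $P^\varrho\le e$. The final value of $r$ thus satisfies

$$\frac rb\le P^{-\beta}(\beta+e^\beta)\le P^{-\beta}e^{2\beta}\le\Big(\frac{e^4\varrho}{\beta}\Big)^{n/k}\le\Big(\frac{32e^4}{\kappa_k}\Big)^{n/k}.$$

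Let $\sigma=\sum_{j=k-n+1}^k1/j$. Then $(1-1/J)\sigma\le n/k\le\sigma$, and $1\le\kappa_k^{1/J}\le e$. Moreover $\kappa_j=\kappa_k$ for all $j$ in this sum, because either $n=1$ or $j>k/2\ge J$. Since $32e^5<5000$,

$$\frac rb\le\prod_{j=k-n+1}^k\Big(\frac{5000}{\kappa_j}\Big)^{1/j}.$$

*Step 3 (the cascade).* Repeat Step 2 until one constraint is live. Its value is then at most $5000^{H_m}\Phi_m\,m\eta\le a$. Let $x^*$ be the first point where $\min_ih_i=a$. Discard the construction beyond $x^*$, and continue with $F'=0$ and all $h_i'=4\ell$.

For large $\kappa$ the live value decreases from one squeeze to the next. Each squeeze therefore has length at most $4bP/L\le5\nu/L$. Step 1 has length at most $2\nu/\ell$ to the right of $0$. This gives the bound on $x^*$.

*Step 4 (smoothing).* With $u_i=\log h_i$, condition (c) reads

$$F'+\eta\sum_iu_i'\ge4\ell\eta\sum_ie^{-u_i}.$$

Convolve $F$ and all $u_i$ with one smooth probability density, supported on $[-a/L,a/L]$, whose derivative has $L^1$ norm $O(L/a)$. The left side is linear and the right side is convex, so Jensen's inequality preserves (c). The bound $h_i\ge a$ is also preserved.

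Before smoothing, $|u_i'|\le L/(4h_i)\le L/(4a)$. So on each window, $u_i$ stays within $1/4$ of its value at the center. Smoothing therefore changes $h_i$ by a factor at most $e^{1/4}<1.3$, which proves (b). It also gives $|h_i'|\le e^{1/2}L/4\le L/2$ and $h_i|u_i''|=O(L^2/a)$. The identity $h_i''=(h_i')^2/h_i+h_iu_i''$ now proves (a) for $h_i$. The bounds for $F$ are immediate, and we subtract a constant to make $F(0)=0$. ∎

### D.2 The run

For $\theta=(x,y)$ and $\theta_0=(0,0)$, define

$$f(\theta)=F(x)+2\ell x+\ell y,\qquad \alpha_i(\theta)=h_i(x)-\ell(x-y).$$

By (a), the gradients are bounded by $L$ and the Hessians by $M$. Assumption 4.1 follows from (b). Assumption 4.2 holds everywhere with $s=(0,1)$.

Suppose, for a contradiction, that all margins of all iterates exceed $3a$. Then Lemma 3.1 and (5) apply at every iteration.

*Step 1 (the iterates stay on one side of the diagonal).* Put $z_t=x_t-y_t$ and $\xi=(-1,1)$. Assume $z_t\ge0$, as is true for $t=0$. Then

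$$0\le\lambda_i-\frac\eta{h_i}=\frac{\lambda_i\ell z_t}{h_i}\le\frac{\lambda_i\ell z_t}a .$$

Using (c), then $4\ell-h_i'\le L$ and $L\ell/a\le M$, we obtain

$$\begin{aligned}\langle g_t,\xi\rangle&=-\ell(1+2\Lambda_t)-F'+\sum_i\lambda_i(4\ell-h_i')\\&\le-\ell(1+2\Lambda_t)+\sum_i\Big(\lambda_i-\frac\eta{h_i}\Big)(4\ell-h_i')\\&\le-\ell(1+2\Lambda_t)+M\Lambda_tz_t .\end{aligned}$$

By (5), $\langle\hat g_t,\xi\rangle\le M\Lambda_tz_t$. Part 4 of Lemma 3.1 then gives

$$z_{t+1}=z_t-\psi_t\langle\hat g_t,\xi\rangle\ge(1-\psi_tM\Lambda_t)z_t\ge0 .$$

*Step 2 (the iterates pass $x^*$).* The $y$-component of $g_t$ is $\ell(1+\Lambda_t)$. That of $\hat g_t$ is therefore at least $5\ell/6>\eta/2$, and the run never stops.

The steps have infinite sum. For the adaptive rule this holds because the margins are bounded below, which bounds (4) below. Hence $x_t\ge y_t\to\infty$.

Let $t$ be the first index with $x_{t+1}\ge x^*$. The segment $[\theta_t,\theta_{t+1}]$ contains a point with $x=x^*$ and $y\le x$. By (b), some margin is at most $1.3a$ there. Part 2 of Lemma 3.1 gives $\alpha_{\min}(t)\le2.6a$, a contradiction.

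### D.3 Realization as a CMDP

Up to the first iterate with a margin at most $3a$, the run lies in the triangle $0\le y\le x\le x^*$. On this triangle $|f|$ and $|\alpha_i|$ are $O((\kappa+m)\nu)$, and hence at most $1/8$.

Fix a smooth function $\varsigma$ that is the identity on $[-\frac14,\frac14]$, with $|\varsigma|\le\frac12$, $0\le\varsigma'\le1$ and $\varsigma''$ bounded. Take one state, $\gamma=\frac12$, and actions in $\{0,1\}^{m+1}$. Bit $0$ is the reward, bit $i$ is the $i$th utility, and all thresholds equal $1$. The policy draws the bits independently, with means $\frac12+\frac12\varsigma(f(\theta))$ and $\frac12+\frac12\varsigma(\alpha_i(\theta))$.

The objective is $1+\varsigma(f)$ and the margins are $\varsigma(\alpha_i)$. Their gradients are bounded by $L$ and their Hessians by $O(L^2/a)\le M$. Assumptions 4.1 and 4.2 persist because $\nu<\frac14$. Near the triangle, the margins and all gradients agree with those of Appendix D.2, so the runs agree too.

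Each bit has mean in $[\frac14,\frac34]$. Thus $\|\nabla\log\pi_\theta\|\le2(m+1)L$, and $\nabla^2\log\pi_\theta$ is bounded. ∎

## E Bounded Curvature (Proof of Theorem 4.3)

We show that $\Lambda_T\le e^{C\log^2(2m)}\Gamma/\ell$ for every $T$. This holds at $T=0$. Fix $T\ge1$ and assume it at all earlier times, so that Lemma 3.1 and (5) apply to the first $T$ updates.

Since $\|g_0\|\le2\Gamma$, there is a last $t_0<T$ with $\|g_{t_0}\|\le100\Gamma$. By (7) and part 2 of Lemma 3.1,

$$\ell(1+\Lambda_{t_0})\le104\Gamma,\qquad \Lambda_{t_0+1}\le208\Gamma/\ell .\tag{11}$$

For $t_0<t<T$, (7) gives $\ell(1+\Lambda_t)\le1.04\|g_t\|$, so $\|\Delta_t\|\le\|g_t\|/5$. Any initial part of an admissible step is admissible. Part 3 of Lemma 3.1 therefore shows that

$$\text{moving a distance }u\text{ along update }t\text{ raises }B\text{ by at least }0.4\,\|g_t\|\,u .\tag{12}$$

We use the Lagrangians $\mathcal L_t=f+\sum_i\lambda_i(t)\alpha_i$. The Hessian of $\mathcal L_t$ is bounded by $M(1+\Lambda_t)$, and $\nabla\mathcal L_t(\theta_t)=g_t$.

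*Step 1 (the path after $t_0$ is short).* By (5) and (11), $\|\hat g_{t_0}\|\le120\Gamma$. Part 4 of Lemma 3.1 then gives $\|\nabla\mathcal L_{t_0}(\theta_{t_0+1})\|\le220\Gamma$.

Let $\theta'$ lie on the polygonal path from $\theta_{t_0+1}$ to $\theta_T$, at arclength $D\le\ell/M$. Put $X=\Gamma D/(m\eta)$. By Taylor's theorem and (11),

$$\mathcal L_{t_0}(\theta')-\mathcal L_{t_0}(\theta_{t_0+1})\le272\,\Gamma D .$$

Since $f$ changes by at most $\Gamma D$ and $\alpha_i(t_0+1)\le\frac32\alpha_i(t_0)$, we get

$$\frac1m\sum_i\frac{\alpha_i(\theta')}{\alpha_i(t_0)}\le\frac32+300X .$$

Now use $\alpha_i(t_0)\le2\alpha_i(t_0+1)$, the concavity of the logarithm, and (12):

$$40X\le\frac{B(\theta')-B_{t_0+1}}{m\eta}\le X+\log(3+600X).$$

This is false at $X=0.12$, and the corresponding $D$ is less than $\ell/M$. So the entire path has $X<0.12$. In particular it is shorter than $\ell/M$.

Write $E_t=B_T-B_t$. For $t>t_0$ this sequence is nonnegative and nonincreasing, and the last display gives $E_{t_0+1}\le5m\eta$.

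*Step 2 (comparing two iterates).* Let $\varphi(x)=x-1-\log x\ge0$. For $t_0<t<T$ and $t_0<t'\le T$,

$$B_{t'}-B_t+\eta\sum_i\varphi\Big(\frac{\alpha_i(t')}{\alpha_i(t)}\Big)=\mathcal L_t(\theta_{t'})-\mathcal L_t(\theta_t)\le2\|g_t\|\,\|\theta_{t'}-\theta_t\| .\tag{13}$$

The inequality uses $\|\theta_{t'}-\theta_t\|\le\ell/M$ and $\ell(1+\Lambda_t)\le1.04\|g_t\|$.

*Step 3 (epochs).* Split the times $t_0+1,\dots,T-1$ into epochs. For an epoch starting at $s$, let $W=\min_{s\le t<T}\|g_t\|$, attained at time $r$. Let $\tau\ge r$ be the last time before $T$ with $\|g_\tau\|\le10W$. The next epoch starts at $\tau+1$.

By (12), the path from $\theta_s$ to $\theta_T$ has length at most $2.5E_s/W$. Apply (13) with $t\in\{r,\tau\}$ and $t'=s$. This gives $\eta\sum_i\varphi(\lambda_i(t)/\lambda_i(s))\le51E_s$. Since $\varphi(x)\ge x/2-1$,

$$\Lambda_r,\ \Lambda_\tau\le(2+102E_s/\eta)\Lambda_s,\qquad\text{and so}\qquad \Lambda_{\tau+1}\le1024\,m\,\Lambda_s .\tag{14}$$

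Next apply (13) with $t=r$ and $t'=T$. After time $\tau$ the gradient norm exceeds $10W$, so (12) gives

$$E_r+\eta\sum_i\varphi\Big(\frac{\alpha_i(T)}{\alpha_i(r)}\Big)\le5(E_r-E_{\tau+1})+\tfrac12E_{\tau+1}.\tag{15}$$

Dropping the sum shows that $E_{\tau+1}\le\frac89E_r\le\frac89E_s$.

*Step 4 (conclusion).* At most $1+9\log(5m)$ epochs start with $E_s>\eta$. By (14), each multiplies $\Lambda$ by at most $1024m$.

If any epoch starts with $E_s\le\eta$, take the first. Then (14) gives $\Lambda_r\le104\Lambda_s$. Also (15) gives $\varphi(\alpha_i(T)/\alpha_i(r))\le4$, so $\alpha_i(T)\ge e^{-5}\alpha_i(r)$. Combining these bounds with (11),

$$\Lambda_T\le104e^5\,(1024m)^{1+9\log(5m)}\cdot208\,\Gamma/\ell\le e^{C\log^2(2m)}\,\Gamma/\ell .\qquad∎$$

## F Constant Step (Proof of Theorem 4.4)

We prove $\|g_t\|\le125\Gamma$ by induction, starting from $\|g_0\|\le2\Gamma$. By (7), this bound implies $\Lambda_t\le\bar\Lambda$, and hence $\alpha_{\min}(t)\ge\eta/\bar\Lambda$.

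The hypothesis on $w$ gives $w_g\le L/2$ and $w_c\le\eta/(8\bar\Lambda)$. So Lemma 3.1 yields $\|\Delta_t\|\le w\le\Gamma$. Put $Q=L^2\bar\Lambda^2/\eta$, so that $\bar\psi=1/(60Q)$. The definition of $\Gamma$ gives

$$M\bar\Lambda\le\frac{128\Gamma^2}{m\eta}\le\frac Q{128}.$$

*Step 1 (admissibility).* Since $\overline\beta_i\le2L$ and $\underline\alpha_i\ge\frac34\alpha_i$,

$$\widehat M_t\le15M\bar\Lambda+\tfrac{512}9Q\le60Q .$$

The second term of (4) increases with $\underline\alpha_i$. Using $\underline\alpha_i\ge3\eta/(4\bar\Lambda)$, $M\eta/\bar\Lambda\le L^2$ and $\|\hat g_t\|\le L\bar\Lambda$, we find that it is at least $1/(7Q)$. Hence $\bar\psi$ is admissible.

*Step 2 (the Hessian).* Write $\nabla^2B=R-A$, where

$$A=\frac1\eta\sum_i\lambda_i^2\,\nabla\alpha_i\nabla\alpha_i^\top\succeq0,\qquad R=\nabla^2f+\sum_i\lambda_i\nabla^2\alpha_i .$$

On the update segment, $\Lambda\le2\bar\Lambda$. So $\|A\|\le4Q$, $\|R\|\le3M\bar\Lambda$ and $\bar\psi\|\nabla^2B\|\le\frac1{12}$ there. If $\|g_t\|\le100\Gamma$, it follows that $\|g_{t+1}\|\le100\Gamma+101\Gamma/12\le125\Gamma$.

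*Step 3 (large gradients shrink).* Suppose $\|g_t\|>100\Gamma$, and drop the index $t$. On the segment, $v=\nabla B-\nabla f$ stays within $0.1\|g\|$ of $g$. By the Cauchy–Schwarz inequality,

$$\langle g,Ag\rangle=\frac1\eta\sum_i\langle g,\lambda_i\nabla\alpha_i\rangle^2\ge\frac{\langle g,v\rangle^2}{m\eta}\ge8000\,\frac{\Gamma^2}{m\eta}\|g\|^2 .$$

The error satisfies

$$\langle\Delta,A\Delta\rangle\le\frac{4Q\ell^2}m\le7\,\frac{\Gamma^2}{m\eta}\|g\|^2 .$$

Let $\bar A$ and $\bar R$ be the averages over the segment, so that $g_{t+1}=g-\bar\psi\bar A\hat g+\bar\psi\bar R\hat g$. Put $\zeta=\bar\psi\Gamma^2/(m\eta)$. Since $0\preceq\bar\psi\bar A\preceq I$,

$$\begin{aligned}\|g-\bar\psi\bar A\hat g\|^2&\le\|g\|^2-2\bar\psi\langle g,\bar A\hat g\rangle+\bar\psi\langle\hat g,\bar A\hat g\rangle\\&=\|g\|^2-\bar\psi\langle g,\bar Ag\rangle+\bar\psi\langle\Delta,\bar A\Delta\rangle\le(1-7993\zeta)\|g\|^2 .\end{aligned}$$

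Also $\bar\psi\|\bar R\hat g\|\le388\,\zeta\|g\|$. Therefore $\|g_{t+1}\|\le(1-3996\zeta+388\zeta)\|g\|\le\|g\|$. ∎

## G Convergence and Sample Complexity (Proof of Corollary 4.1)

The conditions on $\varepsilon$ give $\Gamma=L$ and $\bar\Lambda=128\kappa$. Choose

$$T=\Big\lceil\frac{3\chi}{\bar\psi\varepsilon}\log\frac1{(1-\gamma)\varepsilon}\Big\rceil,\quad \delta=\frac{\delta_0}T,\quad w_g\le\frac{\varepsilon}{16\bar\Lambda},\quad w_c\le\frac{\varepsilon\eta}{24L\bar\Lambda^2},\quad \mu\le\frac{\eta}{2L\bar\Lambda}.$$

Then $w\le\varepsilon/4\le\ell/\sqrt m$. With probability at least $1-\delta_0$, (2) holds throughout and Theorem 4.4 applies. The iterates have margins at least $\eta/\bar\Lambda$, and the perturbed policies have at least half of that.

*Optimality gap.* Put $b=\varepsilon+(1+\bar\Lambda)\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$. If the run stops at time $t$, then $\|g_t\|\le\frac54\varepsilon$, and (6) bounds the gap by $b+\frac54\chi\varepsilon$.

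Otherwise $\|g_t\|\ge\frac34\varepsilon$ at every update. Part 3 of Lemma 3.1 gives $B_{t+1}-B_t\ge\frac13\bar\psi\varepsilon\|g_t\|$. Define

$$Y_t=f^*-b+\varepsilon\log(\eta/\bar\Lambda)-B_t .$$

By the floor and (6), $Y_t\le f^*-b-f(\theta_t)\le\chi\|g_t\|$. Hence each update multiplies the positive part of $Y_t$ by at most $e^{-\bar\psi\varepsilon/(3\chi)}$. Since $Y_0\le1/(1-\gamma)$, we obtain $Y_T\le\varepsilon$. All margins are at most $1/(1-\gamma)$, so

$$f^*-f(\theta_T)\le\varepsilon+b+\varepsilon\log\frac{\bar\Lambda}{(1-\gamma)\eta}.$$

Both cases imply the stated bound.

*Sample sizes.* We have $T=\widetilde O(m\varepsilon^{-2})$. By (3), the required widths are reached with $\mu=\widetilde\Theta(\varepsilon/(m+d))$ and

$$N=\widetilde O\Big(\frac{d^2(m+d)}{\varepsilon^3}\Big),\quad K=\widetilde O\Big(\frac{d(m+d)}{\varepsilon^2}\Big),\quad N_c=N+\widetilde O\Big(\frac{m^2}{\varepsilon^4}\Big),\quad K_c=\widetilde O\Big(\frac m{\varepsilon^2}\Big).$$

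Each iteration uses $N_c+N$ trajectories and $mN_cK_c+(m+1)NK$ queries. Multiplying by $T$ gives the totals. ∎
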